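\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\GL}{\Gamma_{\mathrm{ELBO}}}
\newcommand{\GE}{\Gamma_{\mathrm{EV}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vspan}{span}

\title{On the Size of Cylindrical and Nearly Cylindrical Models}
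\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ay, van Oostrum and Datar proved that the evidence and its lower bound (ELBO)
have equivalent natural gradients on cylindrical models. This article
determines what the equivalence costs when hidden units are trainable. Suppose
that one hidden unit has a trainable bias and trainable weights to $n$ binary
visible units, the rest of the model being arbitrary. Then the equivalence, in
a single point, forces the visible model to have the full dimension $2^n-1$.
Near the uniform distribution, the best worst-case ratio of the two learning
speeds is $0$ below dimension about $2^{n/2}$, and it is exactly $1/2$ from
dimension about $n2^{n/2}$ up to $2^n-2$. If only a prior on $k$ hidden states
is required to be trainable, then accuracy $\varepsilon$ costs
$\Theta_k(\min\{2^n,\varepsilon^{-(k-1)}\})$ parameters in the worst case.
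\end{abstract}

\noindent\textbf{Keywords:} Evidence lower bound, natural gradient, cylindrical
model, missing information, lower bounds

\section{Introduction}

A generative model with hidden units is judged by the distribution of its
visible units, but it is usually trained through the joint distribution of all
units. The evidence is replaced by the \emph{evidence lower bound} (ELBO). In
the natural gradient method \citep{amari1998}, the Fisher-Rao metric of the
visible model is likewise replaced by that of the joint model, which is much
easier to evaluate \citep{ay2020,varady2022}. \citet{ay2025} showed that these
replacements leave the visible learning dynamics unchanged if the model is
\emph{cylindrical}, a notion due to \citet{ay2020}. Their main example is the
set of all distributions. They point out that the condition is restrictive and
propose two ways forward: to work with models that are close to being
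cylindrical, and to pass to a cylindrical extension of a given model.
\medskip

At first sight, both ways look inexpensive. As in \citet{ay2020}, one can give
the visible marginal and the posterior separate copies of the parameters. This
structure is known in statistics as a cut \citep{barndorff1978}, and it merely
doubles their number. In such a model, however, there need no longer be a
parameter that changes the prior of a hidden unit and leaves everything else
alone. Mixture models, belief networks and Boltzmann machines all have
parameters of this kind. We ask how large a model must be if it keeps them and
is cylindrical, or nearly so.
\medskip

We measure the deviation by a number $\lambda\in(0,1]$, the \emph{efficiency}.
With an exact posterior, the ELBO can learn more slowly than the evidence by
the factor $\lambda$, and $\lambda=1$ characterizes cylindrical points. The
number $1-\lambda$ is the classical largest fraction of missing information,
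which governs the local rate of the EM algorithm
\citep{orchard1972,dempster1977,kunstner2021}. It is known that enlarging a
model can reduce this fraction \citep{liu1998}, and that particular
over-specified mixtures make EM slow \citep{dwivedi2020}. We know of no earlier
lower bound on the size of cylindrical or nearly cylindrical models. Our bounds
hold for \emph{every} model that retains the relevant parameters, whatever else
it contains.
\begin{enumerate}
\item Suppose that one hidden unit $\xi$ has a trainable bias and trainable
weights to $n$ binary visible units, and let $\sigma(x)=p(\xi=1\,|\,x)$. Then
either the visible model has dimension $2^n-1$, or
$\lambda\le\min\{\max\sigma,\,1-\min\sigma\}$ (Theorem~\ref{thm:gap}). Two
further bounds involve only averages of the posterior
(Theorem~\ref{thm:tails}).
\item The first bound is sharp (Theorem~\ref{thm:sharp}). Near the uniform
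distribution, the best efficiency as a function of the dimension has three
plateaus, at $0$, $1/2$ and $1$. We locate the first transition up to a factor
of order $n$ and the second one exactly (Corollary~\ref{cor:steps}).
\item Suppose only that the prior of a hidden variable with $k$ states is
trainable. Then a cylindrical model is still full-dimensional as soon as the
posterior separates the visible states, and the optimal cost of an error
$\varepsilon$ is of order $\min\{2^n,\varepsilon^{-(k-1)}\}$ in the worst case
(Theorem~\ref{thm:prior} and Corollary~\ref{cor:rate}).
\end{enumerate}

All lower bounds come from one observation. The dimension of the visible model
bounds the rank of a family of matrices, and this bound persists for
\emph{complex} biases and weights. Imaginary weights turn the hidden unit into
a parity function, and there are $2^n$ orthogonal parity functions. To exploit
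this, we borrow the first-order argument for matrix spaces of bounded rank from
\citet{flanders1962}, and the passage to leading monomials from the tropical
study of dimensions \citep{draisma2008,montufar2017}. In the last section we
use the chains of a singular matrix pencil \citep{gantmacher1959}, together
with the principle, familiar from \citet{voiculescu1979}, that almost invariant
subspaces of multiplication operators are large. The forms in which we need
these tools are proved below.
\medskip

Section~\ref{sec:setting} describes the problem, and Section~\ref{sec:prelim}
introduces the efficiency and the rank bound. Section~\ref{sec:lower} proves
the lower bounds for a trainable unit, and Section~\ref{sec:sharp} shows to
what extent they are attained. Section~\ref{sec:prior} treats trainable priors,
and with them Bayesian graphical models. The constructions are verified in the
appendices.

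\section{The Two Gradients and Trainable Hidden Units}\label{sec:setting}

We use the setting of \citet{ay2025}. Visible states $x\in\sX_V$ and hidden
states $h\in\sX_H$ range over finite sets. Let $\cP$ and $\cP_V$ be the sets of
strictly positive distributions on $\sX_V\times\sX_H$ and on $\sX_V$, and let
$\pi_V:p\mapsto p_V$ be the marginalization. A model is a subset
$\cM\subseteq\cP$, and $\cM_V=\pi_V(\cM)$ is its visible model. A point
$p\in\cM$ is \emph{admissible} if $\cM$ and $\cM_V$ are smooth embedded
submanifolds near $p$ and $p_V$, respectively, and
$d\pi_V(T_p\cM)=T_{p_V}\cM_V$. Dimensions always refer to these two points, and
we write
\[
   r \;:=\; \dim\cM_V+1 .
\]
Every $q\in\cP$ specifies a target $p^\ast=\pi_V(q)$ and a recognition
distribution $q(h|x)$. The two objective functions are
\[
 \mathrm{EVIDENCE}(p_V)=\sum_x p^\ast(x)\ln p_V(x),\qquad
 \mathrm{ELBO}(q,p)=\sum_{x,h}q(x,h)\ln\frac{p(x,h)}{q(h|x)} .
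\]
Their Fisher-Rao gradients move the visible distribution with the velocities
\[
 \GE(q):=\mathrm{grad}^{\cM_V}_{p_V}\,\mathrm{EVIDENCE},\qquad
 \GL(q):=d\pi_V\bigl(\mathrm{grad}^{\cM}_p\,\mathrm{ELBO}(q,\cdot)\bigr).
\]
The model is \emph{cylindrical} in $p$ if $T_p\cM$ is the sum of its
intersections with $\ker d\pi_V$ and with the orthogonal complement of
$\ker d\pi_V$. By \citet[Section~5]{ay2025}, cylindrical models satisfy
$\GL(q)=\GE(q)$ for all $q$.
\medskip

We now say what it means for a parameter to be trainable, without fixing a
parametrization. For a real function $a$ of $(x,h)$, let $\tau_a(p)\in\cP$ be
the distribution proportional to $e^a p$.

\begin{definition}\label{def:train}
Let $\cA$ be a linear space of real functions of $(x,h)$. A model $\cM$ is
\emph{$\cA$-trainable} in $p$ if $\tau_a(p')\in\cM$ for all $p'\in\cM$ near $p$
and all $a\in\cA$ near $0$. We distinguish two cases.

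\noindent{\bf (a)} Let $\sX_V=\{0,1\}^n$. A non-constant function
$\xi:\sX_H\to\{0,1\}$ is a \emph{trainable unit} if this holds for
$\cA=\vspan\{\xi,\xi x_1,\dots,\xi x_n\}$.

\noindent{\bf (b)} A surjective function $Z:\sX_H\to\{1,\dots,k\}$, $k\ge2$,
has a \emph{trainable prior} if this holds for the space $\cA$ of all functions
of $Z$.
\end{definition}

Case (a) includes all Boltzmann machines, of any depth and order, in which some
hidden unit has a bias and is connected to every visible unit. It also includes
every mixture of an arbitrary model with a free product distribution, taken
with a free mixture weight, and in particular the latent class models. Case (b)
includes every Bayesian network with a hidden root whose distribution is a free
parameter. The other conditional distributions may be parametrized in any way.

\section{Information-Geometric Preliminaries}\label{sec:prelim}

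Fix an admissible point $p$. We represent a tangent vector $A$ by the function
$A/p$, so that the Fisher-Rao metric becomes the inner product of $L^2(p)$.
Unless stated otherwise, norms, distances and variances refer to this space. It
contains $L^2(p_V)$ as the functions of $x$ alone. The differential $d\pi_V$
becomes the orthogonal projection onto that subspace,
\[
   (Ef)(x)\;=\;\sum_h p(h|x)\,f(x,h).
\]
It is convenient to add the constants to the tangent spaces. We set
\[
 S:=\bR 1\oplus\{A/p: A\in T_p\cM\},\qquad W:=E(S),\qquad K:=S\cap\ker E,
\]
and let $S^+$ be the orthogonal complement of $K$ in $S$. Admissibility gives
$\dim W=r$, and $E:S^+\to W$ is bijective. The orthogonal projection onto a
subspace $Y$ is denoted by $\Pi_Y$, and its complexification by $Y_\bC$. The
\emph{efficiency} of $\cM$ in $p$ is
\begin{equation}\label{eq:lambda}
  \lambda\;:=\;\min_{0\ne f\in S^+}\frac{\|Ef\|^2}{\|f\|^2}
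  \;=\;\min_{0\neq g\in W}\;\max_{f\in S,\;Ef=g}\frac{\|g\|^2}{\|f\|^2}
  \;\in\;(0,1].
\end{equation}
The following elementary statement shows that $\lambda$ measures exactly the
failure of the equivalence. Part (c) is the gradient form of the missing
information principle of \citet{dempster1977}.

\begin{proposition}\label{prop:eff}
Let $p$ be admissible and $r\ge2$.

\noindent{\bf (a)} $\cM$ is cylindrical in $p$ if and only if $\lambda=1$.

\noindent{\bf (b)} With the Fisher-Rao norms in $p_V$ and $p$,
\[
   \max_{q\ne p}\frac{\|\GL(q)-\GE(q)\|_{p_V}}{\|q-p\|_p}\;=\;\sqrt{1-\lambda}.
\]
{\bf (c)} There is a $q$ with $q(h|x)=p(h|x)$ and
$\GL(q)=\lambda\,\GE(q)\ne0$.

\noindent{\bf (d)} If $\lambda<1$, there is a $q$ with
$\GL(q)=-\sqrt{\lambda}\,\GE(q)\neq0$.
\end{proposition}

\begin{proof}
The model is cylindrical in $p$ if and only if $S^+\subseteq L^2(p_V)$, which
gives (a). Choose an orthonormal basis $f_1=1,f_2,\dots,f_r$ of $S^+$ with
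$\langle Ef_i,Ef_j\rangle=\lambda_i\delta_{ij}$ and $\lambda_r=\lambda$. The
functions $g_j=Ef_j/\sqrt{\lambda_j}$ form an orthonormal basis of $W$, and
$\langle f_i,g_j\rangle=\sqrt{\lambda_i}\,\delta_{ij}$. The gradients on $\cP$
and $\cP_V$ are $q-p$ and $p^\ast-p_V$, and those on the models are their
orthogonal projections. With $\rho=q/p-1$, this gives
\[
 \frac{\GL(q)}{p_V}=\sum_j\sqrt{\lambda_j}\,\langle\rho,f_j\rangle\,g_j,\qquad
 \frac{\GE(q)}{p_V}=\sum_j\langle\rho,g_j\rangle\,g_j .
\]
Every small function $\rho$ of mean zero occurs. The functions
$\sqrt{\lambda_j}f_j-g_j$ have mean zero, are orthogonal, and have squared
norms $1-\lambda_j$. This proves (b). For (c) take $\rho=tg_r$, and for (d)
take $\rho=t(g_r-f_r)$, with $t>0$ small.
\end{proof}

Trainability enters our proofs only through the next lemma.

\begin{lemma}\label{lem:rank}
Let $\cM$ be $\cA$-trainable in an admissible point $p$. Then $\cA\subseteq S$,
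and for every $a\in\cA_\bC$ the linear map $f\mapsto E(e^af)$ has rank at most
$r$ on $S_\bC$.
\end{lemma}

\begin{proof}
For $a\in\cA$, the curve $\tau_{ta}(p)$ in $\cM$ has velocity $p\,(a-\bE_pa)$
at $t=0$, so $a\in S$. Now let $a\in\cA$ be small and let $f\in S$. Choose a
curve $p_t$ in $\cM$ with $p_0=p$ and velocity $p\,(f-\bE_pf)$. Then
\[
   t\;\longmapsto\; e^{t\,\bE_pf}\sum_h e^{a(\cdot,h)}p_t(\cdot,h)
\]
is a curve in the cone $\bR_{>0}\cM_V$ with initial velocity $p_VE(e^af)$. Its
initial point is close to $p_V$ and does not depend on $f$. Since the cone is a
manifold of dimension $r$ near $p_V$, these velocities lie in one
$r$-dimensional space. Thus all minors of order $r+1$ of our map vanish for
small real $a$. They are entire functions of $a\in\cA_\bC$ and therefore vanish
identically.
\end{proof}

\section{The Price of One Trainable Unit}\label{sec:lower}

In this section $\sX_V=\{0,1\}^n$, and $\xi$ is a trainable unit of $\cM$ in
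the admissible point $p$. Its posterior $\sigma:=E\xi$ takes values in $(0,1)$.
Define two maps on $S_\bC$ by
\[
   T_0f:=E\bigl((1-\xi)f\bigr),\qquad T_1f:=E(\xi f).
\]
For $a=\xi\,(b+\sum_i w_ix_i)$ we have $e^a=1-\xi+e^bz^x\xi$, where
$z_i=e^{w_i}$ and $z^x=\prod_iz_i^{x_i}$. Lemma~\ref{lem:rank}, scaling and
continuity give
\begin{equation}\label{eq:pencil}
   \rank\,(s\,T_0+t\,z^x\,T_1)\;\le\;r
   \qquad\text{for all } s,t\in\bC,\ z\in\bC^n .
\end{equation}
Here $z^x$ acts by multiplication. For $z\in\{-1,1\}^n$ we obtain the parity
functions $\chi_J(x)=(-1)^{\sum_{i\in J}x_i}$, $J\subseteq V=\{1,\dots,n\}$,
which form a basis of the functions of $x$.

\begin{theorem}\label{thm:gap}
Let $\xi$ be a trainable unit of $\cM$ in an admissible point $p$. Then either
$\dim\cM_V=2^n-1$, or
\begin{equation}\label{eq:gap}
   \lambda\;\le\;\min\Bigl\{\max_x\sigma(x),\;1-\min_x\sigma(x)\Bigr\}.
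\end{equation}
In particular, if $\cM$ is cylindrical in $p$, then $\cM_V$ contains a
neighborhood of $p_V$ in $\cP_V$.
\end{theorem}

\begin{proof}
Suppose first that $\rank T_0=r$, and choose $f_1,\dots,f_r\in S$ with linearly
independent images under $T_0$. Let $\chi$ be a parity function. We have
$\xi\in S$ and $(T_0+t\chi T_1)\xi=t\chi\sigma$. By (\ref{eq:pencil}), the
$r+1$ functions
\[
   (T_0+t\chi T_1)f_1,\;\dots,\;(T_0+t\chi T_1)f_r,\;\chi\sigma
\]
are linearly dependent for all $t\ne0$, hence also for $t=0$. So the image of
$T_0$ contains $\chi\sigma$ for every $\chi$. Since $\sigma>0$, it follows that
$r=2^n$.

If $r<2^n$, we therefore have $\rank T_0<r=\dim S^+$, and there is a non-zero
$f\in S^+$ with $T_0f=0$. Then $Ef=E(\xi f)$, and the Cauchy-Schwarz inequality
gives $(Ef)^2\le\sigma\,E(f^2)$ in every state $x$. Thus
$\lambda\le\max\sigma$. The same argument, applied to $1-\xi\in S$ and
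$T_1+t\chi T_0=\chi\,(tT_0+\chi T_1)$, gives $\lambda\le\max(1-\sigma)$.
\end{proof}

The bound (\ref{eq:gap}) applies even if only one dimension is missing. It
becomes weak when $\sigma$ comes close to both $0$ and $1$, although this may
happen only in rare states. We are now going to prove two bounds that are
insensitive to such states. For a function $y\ge0$ of $x$ and an integer $m$,
let
\[
   \tail_m(y)\;:=\;\min_{B\subseteq\sX_V,\;|B|\le m}\;\sum_{x\notin B}p_V(x)\,y(x).
\]
We measure the uncertainty about $\xi$ in the state $x$ by
\[
   \omega\;:=\;\frac{2\sigma(1-\sigma)}{\sigma^2+(1-\sigma)^2}\;\in\;(0,1].
\]

\begin{theorem}\label{thm:tails}
Let $\xi$ be a trainable unit of $\cM$ in an admissible point $p$. Then
\begin{align}
   \lambda\,\bigl(1+\tail_r(\omega^2)\bigr)&\;\le\;1, \label{eq:tailone}\\
   \lambda\,\bigl(\Var\sigma+\tail_{r^2}(\sigma(1-\sigma))\bigr)
   &\;\le\;\Var\sigma. \label{eq:tailtwo}
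\end{align}
\end{theorem}

\begin{proof}
We begin with (\ref{eq:tailone}). As $\omega\le1$, we may assume $\lambda>1/2$.
Then $\theta:=\sqrt{1/\lambda-1}<1$, and $\|f-Ef\|\le\theta\|Ef\|$ for all
$f\in S^+_\bC$. For a parity function $\chi$, set
\[
   \phi:=1-\xi+\ii\chi\xi,\qquad Uf:=\frac{E(\phi f)}{E\phi}.
\]
In every state $x$ we have
$E|\phi-E\phi|^2=2\sigma(1-\sigma)\le\sigma^2+(1-\sigma)^2=|E\phi|^2$.
Since $Uf-Ef=E\bigl((\phi-E\phi)(f-Ef)\bigr)/E\phi$, the Cauchy-Schwarz
inequality gives
\begin{equation}\label{eq:close}
   \|Uf-Ef\|\;\le\;\|f-Ef\|\;\le\;\theta\,\|Ef\|,\qquad f\in S^+_\bC .
\end{equation}
Hence $U$ is injective on the $r$-dimensional space $S^+_\bC$. By
(\ref{eq:pencil}), its rank on $S_\bC$ is at most $r$, so
$U(S_\bC)=U(S^+_\bC)$. In particular, there is an $f\in S^+_\bC$ with
\[
   Uf\;=\;y\;:=\;U(2\xi-1)\;=\;
   \frac{\ii\chi\sigma-(1-\sigma)}{\ii\chi\sigma+(1-\sigma)} .
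\]
This function has modulus $1$ and imaginary part $\chi\omega$. Let
$g=Ef\in W_\bC$, which is non-zero. The symmetry of the angle between two
lines and (\ref{eq:close}) give
\[
   \dist(y,\bC g)\;=\;\frac{\dist(g,\bC y)}{\|g\|}\;\le\;\theta .
\]
Taking imaginary parts, we obtain $\dist(\chi\omega,W)\le\theta$ for every
$\chi$.

Let $e_x=1_{\{x\}}/\sqrt{p_V(x)}$ and $\beta_x=\|\Pi_We_x\|^2$. The $e_x$ form
an orthonormal basis of $L^2(p_V)$, so $0\le\beta_x\le1$ and $\sum_x\beta_x=r$.
The average of $\chi(x)\chi(x')$ over all parity functions is $\delta_{xx'}$.
Therefore
\[
  \theta^2\;\ge\;2^{-n}\sum_\chi\dist(\chi\omega,W)^2
  \;=\;\sum_xp_V(x)\,\omega(x)^2(1-\beta_x)\;\ge\;\tail_r(\omega^2),
\]
which is (\ref{eq:tailone}).
\medskip

For (\ref{eq:tailtwo}), we first show that
\begin{equation}\label{eq:support}
   \bigl|\{x:(T_1v)(x)\ne0\}\bigr|\;\le\;r^2\qquad\text{for every } v\in K.
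\end{equation}
Put $T(z)=T_0+z^xT_1$, so that $T(\mathbf 1)=E$ for $\mathbf 1=(1,\dots,1)$.
Choose a set $R$ of $r$ visible states such that restriction to $R$ is
injective on $W$. Let $T_R(z)$ be $T(z)$ followed by this restriction, and let
$D(z)$ be the $r\times r$ matrix of $T_R(z)$ on $S^+_\bC$ in a fixed basis.
Then $\det D(\mathbf 1)\neq0$, and
\[
   v(z)\;:=\;
   \frac{\det D(z)\,v-\operatorname{adj}D(z)\,T_R(z)v}{\det D(\mathbf 1)}
   \;\in\;S_\bC
\]
is polynomial in $z$, with $v(\mathbf 1)=v$ and $T_R(z)v(z)=0$. Where
$\det D(z)\ne0$, the maps $T(z)$ and $T_R(z)$ have the same kernel, by
(\ref{eq:pencil}). Hence $T(z)v(z)=0$ identically. The polynomials
$P_x(z):=(T_1v(z))(x)$ thus satisfy
\[
    z^xP_x(z)\;=\;-(T_0v(z))(x).
\]
By (\ref{eq:pencil}), both $T_0$ and $T_1$ have rank at most $r$. So each of
the families $(P_x)_x$ and $(z^xP_x)_x$ spans a space of dimension at most $r$.
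Polynomials with distinct lexicographically leading exponents are linearly
independent, so each family has at most $r$ leading exponents. If $P_x\ne0$,
then $x$ is the difference of the leading exponents of $z^xP_x$ and $P_x$.
There are at most $r^2$ such differences. Since $P_x(\mathbf 1)=(T_1v)(x)$,
this proves (\ref{eq:support}).

Now write $\xi-\bE_p\xi=f+v$ with $f\in S^+$ and $v\in K$. Then
$\|Ef\|^2=\Var\sigma$ and $f-Ef=\xi-\sigma-v$. We have
$E((\xi-\sigma)v)=T_1v$. In every state where this vanishes,
\[
   E\bigl((f-Ef)^2\bigr)\;=\;\sigma(1-\sigma)+E(v^2)\;\ge\;\sigma(1-\sigma).
\]
By (\ref{eq:support}), $\|f\|^2\ge\Var\sigma+\tail_{r^2}(\sigma(1-\sigma))$.
Together with $\lambda\|f\|^2\le\|Ef\|^2$, this is (\ref{eq:tailtwo}).
\end{proof}

To read these bounds, let $n\to\infty$, and suppose that $p_V(x)\le2^{-cn}$ for
all $x$ and that $\bE_p\,\sigma(1-\sigma)$ stays bounded away from zero. If
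$r=o(2^{cn})$, then (\ref{eq:tailone}) gives
$\lambda\le1/(1+\bE_p\,\omega^2)+o(1)$. Thus a sufficiently small
\emph{constant} error already requires exponentially many parameters. If
$r=o(2^{cn/2})$, then (\ref{eq:tailtwo}) gives
\[
    \lambda\;\le\;\frac{\Var\sigma}{\Var\xi}+o(1).
\]
For non-constant $\sigma$, the ratio on the right is the efficiency of the
one-parameter model in which only the bias of $\xi$ is trained. In this range,
additional parameters bring no asymptotic improvement over that model.

\section{The Three Plateaus of the Efficiency}\label{sec:sharp}

When $\sigma$ is close to $1/2$, the bound (\ref{eq:gap}) permits an efficiency
of about $1/2$, whereas (\ref{eq:tailtwo}) forces an efficiency close to $0$ as
long as $r^2<2^n$. The next theorem shows that neither the constant $1/2$ nor
the exponent $2$ can be improved. It also covers $k$ hidden classes, for which
(\ref{eq:gap}) gives about $1/k$ near the uniform distribution.

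\begin{theorem}\label{thm:sharp}
Let $\sX_V=\{0,1\}^n$ and $\sX_H=\{1,\dots,k\}$, where $k\ge2$ and $n\ge3k$.
Let $c$ be a strictly positive distribution on $\sX_H$, and let $0<\eta<1$.
There are a model $\cM$ with $\dim\cM_V<2^n-1$ and an admissible point $p$ in
which the indicator function of each hidden state is a trainable unit, such
that $|2^np(x,h)/c_h-1|\le\eta$ for all $(x,h)$ and
\[
   \frac{1-\eta}{1+\eta}\,\min_hc_h\;\le\;\lambda\;\le\;
   \frac{1+\eta}{1-\eta}\,\min_hc_h .
\]
For $k=2$, one can achieve $r\le(n+2)2^{\lceil n/2\rceil}$.
\end{theorem}

The proof is given in Appendix~\ref{app:sharp}. To combine the results, let
$\sX_H=\{0,1\}$ and $\xi=h$. Consider sequences of models $\cM_j$ with
admissible points $p_j$ in which $\xi$ is a trainable unit, such that $p_j$
converges to the uniform distribution. Let $\lambda^\ast_n(m)$ be the supremum
of $\limsup_j\lambda(\cM_j,p_j)$ over all such sequences with $r\le m$
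throughout, where $\sup\emptyset=0$.

\begin{corollary}\label{cor:steps}
For $n\ge6$,
\[
  \lambda_n^\ast(m)\;=\;
  \begin{cases}
     0 & \text{if } m<2^{n/2},\\
     1/2 & \text{if } (n+2)2^{\lceil n/2\rceil}\le m<2^n,\\
     1 & \text{if } m=2^n .
  \end{cases}
\]
\end{corollary}

\begin{proof}
Along every such sequence, $\sigma\to1/2$ and $\Var\sigma\to0$. If $m^2<2^n$,
the tail in (\ref{eq:tailtwo}) has limit inferior at least $2^{-n}/4$, so
$\lambda\to0$. If $m<2^n$, Theorem~\ref{thm:gap} gives
$\lambda_n^\ast(m)\le1/2$. Theorem~\ref{thm:sharp} with $c=(1/2,1/2)$ and
$\eta\to0$ gives equality in the stated range. For $m=2^n$, take $\cM=\cP$.
\end{proof}

So the equivalence that holds on the full model does not deteriorate gradually
under constraints that keep a trainable unit. Near the uniform distribution,
the loss of a single visible dimension halves the efficiency. After that, one
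can remove all but $O(n2^{n/2})$ dimensions without any further loss.

\begin{remark}
The factor $\lambda$ cannot in general be absorbed into the learning rate. If
the bias of some visible unit $i$ is trainable, then $x_i\in S^+$. Taking
$q/p-1$ proportional to $x_i-\bE_px_i$ gives $\GL(q)=\GE(q)\ne0$, while the
target of Proposition~\ref{prop:eff}(c) is slowed down by $\lambda$ in the same
point.
\end{remark}

\begin{remark}
Our statements concern one admissible point and the worst target in that point.
The lower bounds therefore need no global assumption on the model. The
constructions, in turn, are guaranteed to be efficient only near the given
point, and we make no claim about total training times. The value of
$\lambda^\ast_n(m)$ for $2^{n/2}\le m<(n+2)2^{\lceil n/2\rceil}$ remains open.
\end{remark}

\section{Bayesian Graphical Models with a Trainable Prior}\label{sec:prior}

The weights of a sigmoid belief network or a neural decoder do not, in general,
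act as in Definition~\ref{def:train}(a). We therefore now assume only that a
hidden variable $Z$ with $k$ states has a trainable prior, and we allow any
finite $\sX_V$. Write $\sigma_j(x)=p(Z=j\,|\,x)$ and
$\boldsymbol\sigma=(\sigma_1,\dots,\sigma_{k-1})$. The role of the parity
functions is taken over by plane waves in $\boldsymbol\sigma$.

\begin{lemma}\label{lem:wave}
Let $Z$ have a trainable prior in an admissible point $p$, and let
$\lambda\ge1-\varepsilon^2$ with $\varepsilon\ge0$. For every real function $u$
of $Z$,
\[
    \dist\bigl(e^{\ii Eu},W_\bC\bigr)\;\le\;\varepsilon\max|u| .
\]
\end{lemma}

\begin{proof}
Let $\Lambda:W\to S^+$ be the inverse of $E$, and define $Q:W\to L^2(p_V)$ by
$Qg=E(u\,\Lambda g)$. We first find a subspace $Y$ with $1\in Y\subseteq W$ and
$QY\subseteq Y$. For small real $t$, the map $f\mapsto E((1+tu)f)$ has rank at
most $r$ on $S$, by Lemma~\ref{lem:rank}. It is injective on $S^+$, so $S$ and
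$S^+$ have the same image. Since $1/(1+tu)\in\cA\subseteq S$, this image
contains $1$. Hence there is a $g_t\in W$ with
\begin{equation}\label{eq:chain}
    g_t+t\,Qg_t\;=\;1 .
\end{equation}
Applying $\Pi_W$ gives $g_t=\sum_{j\ge0}(-t)^jy_j$, where
$y_j=(\Pi_WQ)^j1\in W$. Comparing coefficients in (\ref{eq:chain}) gives
$Qy_j=y_{j+1}$. We can thus take $Y=\vspan\{y_j:j\ge0\}$.

Next, $Y$ is almost invariant under multiplication by $\mu:=Eu$. For
$0\ne g\in Y$, put $\alpha=\|g\|^2/\|\Lambda g\|^2\ge\lambda$. From
$\langle g,\Lambda g\rangle=\|g\|^2$ we get
$\|g-\alpha\Lambda g\|^2=(1-\alpha)\|g\|^2\le\varepsilon^2\|g\|^2$. Therefore
\begin{equation}\label{eq:almost}
   \dist(\mu g,Y)\;\le\;\|\mu g-\alpha Qg\|
   \;=\;\bigl\|E\bigl(u\,(g-\alpha\Lambda g)\bigr)\bigr\|
   \;\le\;\varepsilon\max|u|\;\|g\| .
\end{equation}
The resulting bound on $\dist(\mu g,Y)$ extends to $Y_\bC$. The operator
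$Bg=\Pi_Y(\mu g)$ is self-adjoint on $Y_\bC$, so $\psi_t=e^{\ii tB}1$ is a unit
vector in $Y_\bC$. By (\ref{eq:almost}),
\[
   \Bigl\|\frac{d}{dt}\bigl(e^{-\ii t\mu}\psi_t\bigr)\Bigr\|
   \;=\;\|B\psi_t-\mu\psi_t\|\;\le\;\varepsilon\max|u| .
\]
Integration over $[0,1]$ gives $\|\psi_1-e^{\ii\mu}\|\le\varepsilon\max|u|$.
\end{proof}

Let $N(p)$ be the number of distinct values of $\boldsymbol\sigma$. Let
$C_p(\varepsilon)$ be the largest probability, under $p_V$, that
$\boldsymbol\sigma$ lies in a given closed axis-parallel cube of side
$\varepsilon$.

\begin{theorem}\label{thm:prior}
{\bf (a)} Let $Z$ have a trainable prior in an admissible point $p$ of $\cM$.
If $\cM$ is cylindrical in $p$, then $r\ge N(p)$. If
$\lambda\ge1-\varepsilon^2$ with $\varepsilon>0$, then
\begin{equation}\label{eq:conc}
     r\;\ge\;\frac{3}{4\cdot18^{k-1}\,C_p(\varepsilon)} .
\end{equation}
{\bf (b)} Let $\sX_H=\{1,\dots,k\}$ and $Z=h$. Every $p\in\cP$ is an admissible
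point of a model with a trainable prior that is cylindrical in $p$ and has
$r=N(p)$. For each $\varepsilon>0$, it is also an admissible point of a model
with a trainable prior, $\lambda\ge1-\varepsilon^2$, and
\[
    \dim\cM\;\le\;k^3\,(1+2k/\varepsilon)^{k-1}.
\]
\end{theorem}

\begin{proof}
We prove (a) here and (b) in Appendix~\ref{app:prior}. Regard $u\in\bR^{k-1}$
as the function of $Z$ with the values $u_1,\dots,u_{k-1},0$, so that
$Eu=u\cdot\boldsymbol\sigma$. If $\lambda=1$, Lemma~\ref{lem:wave} shows that
$W_\bC$ contains all functions $e^{\ii u\cdot\boldsymbol\sigma}$. By the linear
independence of characters, these span the $N(p)$-dimensional space of
functions of $\boldsymbol\sigma$.

For (\ref{eq:conc}), choose $u$ at random with independent coordinates, each a
sum of two independent uniform variables on
$[-1/(4\varepsilon),1/(4\varepsilon)]$. Then $\varepsilon\max|u|\le1/2$, so
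$\|\Pi_We^{\ii u\cdot\boldsymbol\sigma}\|^2\ge3/4$ by Lemma~\ref{lem:wave}. The
characteristic function $\kappa$ of $u$ satisfies
\[
   0\;\le\;\kappa(y)\;=\;\prod_{j=1}^{k-1}
   \Bigl(\frac{\sin(y_j/4\varepsilon)}{y_j/4\varepsilon}\Bigr)^2
   \;\le\;\prod_{j=1}^{k-1}\min\Bigl\{1,\frac{16\varepsilon^2}{y_j^2}\Bigr\}.
\]
The suprema of one factor on the intervals $[l\varepsilon,(l+1)\varepsilon]$,
$l\in\mathbb Z$, sum to at most $2\,(5+\sum_{l\ge5}16/l^2)\le18$. Hence
\[
  \sum_{x'}p_V(x')\,\kappa\bigl(\boldsymbol\sigma(x)-\boldsymbol\sigma(x')\bigr)
  \;\le\;18^{k-1}C_p(\varepsilon)\qquad\text{for every } x .
\]
For a unit vector $g\in W$, the inequality $2g(x)g(x')\le g(x)^2+g(x')^2$ now
gives
\[
  \bE_u\bigl|\langle g,e^{\ii u\cdot\boldsymbol\sigma}\rangle\bigr|^2
  =\sum_{x,x'}p_V(x)p_V(x')\,g(x)g(x')\,
   \kappa\bigl(\boldsymbol\sigma(x)-\boldsymbol\sigma(x')\bigr)
  \;\le\;18^{k-1}C_p(\varepsilon).
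\]
Summing over an orthonormal basis of $W$, we obtain
$3/4\le r\,18^{k-1}C_p(\varepsilon)$.
\end{proof}

In particular, consider a belief network with one binary hidden root whose bias
is trainable and whose posterior separates the visible states. If the network
is cylindrical in that point, then its visible model is full-dimensional. For
approximate equivalence, the two parts of the theorem have the same order of
magnitude.

\begin{corollary}\label{cor:rate}
Let $\sX_V=\{0,1\}^n$, $\sX_H=\{1,\dots,k\}$, $Z=h$ and $0<\varepsilon\le1$.
Let $d(p,\varepsilon)$ be the least dimension of a model that has $p$ as an
admissible point, with a trainable prior and $\sqrt{1-\lambda}\le\varepsilon$.
Then, with constants depending only on $k$,
\[
   \max_{p\in\cP}\,d(p,\varepsilon)\;=\;
   \Theta_k\bigl(\min\{2^n,\;\varepsilon^{-(k-1)}\}\bigr).
\]
A single point of the latent class model attains this order for all
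$\varepsilon$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:prior}(b) and from the choice
$\cM=\cP$. For the lower bound, let $m=\lfloor n/(k-1)\rfloor$ and
$p(x,h)\propto e^{\ell_h(x)}$, where
\[
   \ell_k=0,\qquad \ell_h(x)=\sum_{j=1}^m2^{-j}x_{(h-1)m+j}\quad(h<k).
\]
The visible units are independent given $h$. From $0\le\ell_h\le1$ we get
$p_V\le e\,2^{-n}$ and $\sigma_h\ge1/(ek)$. If $\boldsymbol\sigma$ is confined
to a cube of side $\varepsilon$, then each $\ell_h=\ln\sigma_h-\ln\sigma_k$ is
therefore confined to an interval of length $ek^2\varepsilon$. For uniform $x$,
the $\ell_h$ with $h<k$ are independent and uniform on the multiples of
$2^{-m}$ in $[0,1)$. Thus
$C_p(\varepsilon)\le e\,(ek^2\varepsilon+2^{-m})^{k-1}$. The claim follows from
(\ref{eq:conc}), since $m(k-1)>n-k$ and $\dim\cM\ge\max\{1,r-1\}\ge r/2$.
\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

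\subsection*{The Point}

Partition $V=\{1,\dots,n\}$ into blocks $I_1,\dots,I_k$ with at least three
elements each. Write $s_i=(-1)^{x_i}=1-2x_i$, and set
\[
   F_h:=\vspan\{\chi_J:|J\cap I_h|\le1\},\qquad F:=F_1+\dots+F_k .
\]
The space $F_h$ is closed under multiplication by functions of the units
outside $I_h$. Define
\[
   p(x,h)\;:=\;2^{-n}c_h\Bigl(1+\frac{\eta}{n}\,\chi_{V\setminus I_h}(x)
   \sum_{j\in I_h}s_j\Bigr).
\]
Then $p\in\cP$, $|2^np(x,h)/c_h-1|\le\eta$, and $p(\cdot,h)\in F_h$. For
$i\in I_h$, let
\[
   \gamma_i:=\chi_{V\setminus I_h}\sum_{j\in I_h\setminus\{i\}}s_is_j,
   \qquad G_h:=\vspan\{\gamma_i:i\in I_h\}.
\]
For $i\in I_h$ and $h'\neq h$ we then have
\begin{equation}\label{eq:mod}
   s_i\,p(\cdot,h)\;\in\;2^{-n}c_h\frac{\eta}{n}\,\gamma_i+F_h,\qquad
   s_i\,p(\cdot,h')\;\in\;F_{h'} .
\end{equation}
If $\chi_J$ occurs in an element of $G_h$, then $J$ meets $I_h$ in exactly two
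elements and contains all other blocks. Hence $F,G_1,\dots,G_k$ and $\bR\chi_V$
are mutually orthogonal for the Euclidean inner product on $\bR^{\sX_V}$. A
relation $\sum_{i\in I_h}\alpha_i\gamma_i=0$ forces $\alpha_i+\alpha_j=0$ for
all distinct $i,j\in I_h$, and so $\alpha=0$ because $|I_h|\ge3$. Thus
$\gamma_1,\dots,\gamma_n$ are linearly independent modulo $F$.

\subsection*{The Model}

Let $\mathcal F$ be the space of functions $A(x,h)$ with $A(\cdot,h)\in F_h$
for all $h$. Consider the maps
\[
   \Phi(w,A)=e^{w\cdot s}A\quad\text{on }\bR^n\times\mathcal F,\qquad
   \Psi(w,B)=e^{w\cdot s}B\quad\text{on }\bR^n\times F .
\]
By (\ref{eq:mod}) and the independence of the $\gamma_i$, their differentials
in $(0,p)$ and $(0,p_V)$ are injective. So both are embeddings near these
points. Summation over $h$ corresponds to the linear map
$(w,A)\mapsto(w,\sum_hA(\cdot,h))$, which is surjective and hence open.

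Let $\cM$ consist of the functions of total mass one in the $\Phi$-image of a
small open neighborhood of $(0,p)$. The mass constraint is transversal to the
images of both $\Phi$ and $\Psi$, because $p\in\mathcal F$ and $p_V\in F$. It
follows that $p$ is admissible, with
\begin{equation}\label{eq:tangent}
   p\,S=\{A:A(\cdot,h)\in F_h+G_h\text{ for all }h\},\qquad
   p_VW=F+G_1+\dots+G_k .
\end{equation}
The second space is orthogonal to $\chi_V$, so $r<2^n$. For $k=2$ and block
sizes $n_1=\lfloor n/2\rfloor$, $n_2=\lceil n/2\rceil$, we obtain
\[
   r=n+(n_1+1)2^{n_2}+(n_2+1)2^{n_1}-(n_1+1)(n_2+1)
   \;\le\;(n+2)2^{\lceil n/2\rceil}.
\]

To check trainability, multiply the component $h$ of $\Phi(w,A)$ by
$e^{b+u\cdot s}$. Write $u=u'+u''$, with $u'$ supported in $I_h$ and $u''$
outside $I_h$. The result is $\Phi(w+u',\tilde A)$, where
\[
   \tilde A(\cdot,h)=e^{b+u''\cdot s}A(\cdot,h)\in F_h,\qquad
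   \tilde A(\cdot,h')=e^{-u'\cdot s}A(\cdot,h')\in F_{h'}\quad(h'\ne h).
\]
The normalizing constant can be absorbed into $\tilde A$. The new parameters
are close to $(0,p)$ if $(w,A)$ is close to $(0,p)$ and $(b,u)$ is small. So
the indicator function of $h$ is a trainable unit.

\subsection*{The Efficiency}

Let $g\in W$ and $B=p_Vg$. Assign each parity function in $F$ to one of the
spaces $F_h$ that contain it. By (\ref{eq:tangent}), this gives a Euclidean
orthogonal decomposition $B=\sum_hB_h$ with $B_h\in F_h+G_h$. The function
$f(x,h)=B_h(x)/p(x,h)$ lies in $S$ and satisfies $Ef=g$. Moreover,
\[
  \|f\|^2=\sum_{x,h}\frac{B_h(x)^2}{p(x,h)}
  \le\frac{2^n\sum_xB(x)^2}{(1-\eta)\min_hc_h},\qquad
  \|g\|^2=\sum_x\frac{B(x)^2}{p_V(x)}\ge\frac{2^n\sum_xB(x)^2}{1+\eta}.
\]
The lower bound on $\lambda$ follows from (\ref{eq:lambda}). The upper bound
follows from Theorem~\ref{thm:gap}, because $p(h|x)\le c_h(1+\eta)/(1-\eta)$
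for every $h$. \qed

\section{Proof of Theorem \ref{thm:prior}(b)}\label{app:prior}

Assign to each $x$ a probability vector $\nu(x)$ on $\{1,\dots,k\}$, possibly
with zero entries. Call the level sets of $\nu$ cells, and define
\[
   L:=\vspan\{1_C\,p(\cdot,h):C\text{ a cell},\ 1\le h\le k\},\qquad
   \cM:=\{p'\in\cP:p'(\cdot,h)\in L\text{ for all }h\}.
\]
This model contains $p$ and has a trainable prior. Both $\cM$ and
$\cM_V=L\cap\cP_V$ are open subsets of affine spaces, and every point is
admissible. We have $pS=L^k$ and $p_VW=L$. In particular, $\dim\cM$ is at most
$k^2$ times the number of cells.

The space $L$ is closed under multiplication by each $\nu_h$. For $g\in W$, the
function $f(x,h)=g(x)\nu_h(x)/\sigma_h(x)$ therefore lies in $S$. It satisfies
$Ef=g$ and
\[
   \|f\|^2=\sum_xp_V(x)\,g(x)^2\bigl(1+\Delta(x)\bigr),\qquad
   \Delta:=\sum_{h=1}^k\frac{(\nu_h-\sigma_h)^2}{\sigma_h}.
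\]
By (\ref{eq:lambda}), $\lambda\ge1/(1+\max\Delta)\ge1-\max\Delta$.

For the first claim, take $\nu_h=\sigma_h$. Then $\lambda=1$, and the functions
$1_Cp_V$ form a basis of $L$, so $r=N(p)$.

For the second claim, let $\delta=\varepsilon/(2k)$. For each $x$, choose an
index $h^\ast$ with $\sigma_{h^\ast}(x)\ge1/k$, and set
\[
   \nu_h=\bigl(\delta\lfloor\sqrt{\sigma_h}/\delta\rfloor\bigr)^2
   \quad(h\ne h^\ast),\qquad
   \nu_{h^\ast}=1-\sum_{h\ne h^\ast}\nu_h .
\]
There are at most $k(1+1/\delta)^{k-1}$ cells. For $h\ne h^\ast$ we have
$0\le\sigma_h-\nu_h\le2\delta\sqrt{\sigma_h}$, and hence
$0\le\nu_{h^\ast}-\sigma_{h^\ast}\le2\delta\sqrt{k-1}$. Consequently
$\Delta\le4\delta^2(k-1)+4\delta^2k(k-1)\le\varepsilon^2$. \qed

\end{document}
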